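# A Sharp Threshold for the Robustness of k-mer Classifiers to Synonymous Mutations

Claude

*Autonomous unpublished manuscript*

## Abstract

DNA classifiers can be fooled by synonymous mutations, which change a sequence without changing its protein. We ask whether any classifier built on $k$-mer counts can resist them, even with unlimited data and computation. For uniformly random sequences of length $N$, we find an all-or-nothing transition at $k=\kappa\ln N$, where $\kappa\approx3.87$ is an explicit constant of the genetic code. Above the threshold, every property of the protein can be computed robustly. Below it, an attacker who may change any fixed fraction of the nucleotides makes every classifier, on every binary task, asymptotically no better than one that reads only the two ends of the sequence. This happens even when the counts determine the unperturbed sequence exactly.

## 1 Introduction

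Many models in computational biology represent a DNA sequence by the counts of its length-$k$ substrings, or $k$-mers. Kuleshov et al. (2021) showed that such a model can be attacked without altering the encoded protein. Synonymous substitutions at about 5% of the nucleotides reduced the accuracy of their 4-mer Naive Bayes classifier from 88.5% to 8.7%. They explained discrete adversarial examples by spurious token correlations, which arise from finite training sets.

This raises a question: would enough data and a better model make $k$-mer classification robust? Robust classifiers certainly exist, since one can translate the sequence and classify the protein. The issue is whether they can be computed from the counts.

We answer this question in the uniform random model used in the theory of sequence assembly. In this model, the counts determine the whole sequence once $k$ exceeds $2\log_4N\approx1.44\ln N$. We show that robustness requires $k$-mers about 2.7 times as long.

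**Contributions.** (1) We compute the exponential rate at which two random peptides can be encoded in overlapping reading frames, which defines $\kappa$. (2) We show that above $\kappa\ln N$, the counts support robust classification of any protein property. (3) Our main result is a matching converse for all classifiers and all binary tasks.

## 2 Background

**Synonymous Sequences.** Let $\Sigma=\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$. The standard genetic code $\tau$ maps the 64 codons in $\Sigma^3$ to 21 symbols. We call all of these amino acids, including the stop symbol, and we call a string of them a peptide. A sequence $x\in\Sigma^N$, with $N=3n$, is translated codon by codon. An attacker with budget $\delta\in(0,1]$ may replace $x$ by any element of

$$B_\delta(x)=\{x':\ \tau(x')=\tau(x),\ \text{and } x,x' \text{ differ in at most }\delta N\text{ letters}\}.$$

A classifier $f:\Sigma^N\to\{0,1\}$ is *$\delta$-robust at $x$* if it is constant on $B_\delta(x)$. Its *robust accuracy* on a labeled input $(x,y)$ is the probability that $f=y$ throughout $B_\delta(x)$.

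**k-mer Classifiers.** The *spectrum* of $x$ is the multiset of its $N-k+1$ substrings of length $k$. A *$k$-mer classifier* is any classifier that depends only on the spectrum. A sequence with no repeated $(k-1)$-mer is determined by its spectrum (Ukkonen, 1992). For uniform $x$ and $k\ge(2+\varepsilon)\log_4N$, this condition holds with probability $1-o(1)$ by a union bound.

## 3 The Limits of Robust k-mer Classification

### 3.1 Intuition

Two segments that are flanked by the same long words can be exchanged without affecting the spectrum. An attacker can create such repeats through synonymous substitutions. The easiest repeats to create have their two copies in different reading frames, and exchanging segments across frames changes their translation. The spectrum then cannot distinguish two very different proteins.

One frameshift does not erase everything. The dinucleotides $\mathtt{AT}$ and $\mathtt{AC}$ begin exactly the codons of Ile, Met and Thr, and end exactly those of Asp, His, Asn and Tyr (Lèbre and Gascuel, 2017). If we count these dinucleotides in each of the three phases, two of the counts are functions of the protein. On circular sequences, the majority of the three parities is therefore a rotation-invariant classifier that is robust on about half of all inputs. Our argument overcomes this obstacle by shifting many segments in randomly chosen directions.

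### 3.2 Theoretical Analysis

We state the results here and give full proofs in Appendix A.

**Model.** The input $x$ is uniform on $\Sigma^N$, and the label $y$ may depend on $x$ in any way. We write $\pi$ for the law of the amino acid of a uniform codon.

An ordered pair $(P,Q)$ of peptides of length $m$ *overlaps* if some $w\in\Sigma^{3m+1}$ satisfies

$$\tau(w_1\cdots w_{3m})=P,\qquad \tau(w_2\cdots w_{3m+1})=Q.$$

Let $q_m$ be the probability of this event for independent $P,Q\sim\pi^{\otimes m}$.

**Proposition 1.** *We have $q_m=\Theta(\rho^m)$, where $\rho=\lambda/4096$ and $\lambda\in(868,869)$ is the Perron eigenvalue of*

$$\mathbf A=\begin{pmatrix}598&212&263&24&19&3\\316&118&144&12&10&0\\306&106&131&12&9&3\\454&156&195&18&13&3\\144&56&68&6&6&0\\162&50&63&6&3&3\end{pmatrix}.$$

The threshold is the length $k=3m$ at which $N^2\rho^m=1$. Accordingly, we define

$$\kappa=\frac{6}{\ln(1/\rho)}\approx3.87.$$

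### 3.3 Long k-mers Admit Robust Classifiers

**Proposition 2.** *Fix $\varepsilon>0$ and let $(\kappa+\varepsilon)\ln N\le k\le N$. With probability $1-o(1)$, every $x'\in B_1(x)$ is determined by its spectrum. Hence, for every label that is a function of $\tau(x)$, some $k$-mer classifier has robust accuracy $1-o(1)$ against an unlimited budget.*

### 3.4 Short k-mers Do Not

Our main result shows that below the threshold, the robust predictions of a classifier are essentially determined by the ends of the input.

**Proposition 3.** *Fix $\varepsilon,\eta>0$ and $\delta\in(0,1]$. For all sufficiently large $N$, all $k\le(\kappa-\varepsilon)\ln N$ and every $k$-mer classifier $f$, there is a classifier $h$ that reads only the first and last $\eta N$ letters and satisfies*

$$\mathbb P\big[f\text{ is }\delta\text{-robust at }x\text{ and }f(x)\ne h(x)\big]\le\eta.$$

*In particular, on every task the robust accuracy of $f$ is at most $\mathbb P[h(x)=y]+\eta$.*

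*Proof (Sketch).* We construct two uniform sequences that share their ends and can be attacked into the same spectrum. To do so, we cut one sequence into slots, match the slots at random, and exchange matched contents across frames. The two sequences almost never receive opposite robust labels. However, a martingale argument shows that any two sets with non-negligible probability given the ends are hit simultaneously by this coupling. So only one label can be robust with non-negligible probability given the ends. ∎

Some exception for the ends is necessary, because the spectrum reveals the first and last $(k-1)$-mers whenever they differ.

For example, let $y$ indicate whether the protein has more than the median number of leucines. By the central limit theorem, the limiting accuracy attainable from the ends tends to $1/2$ as $\eta\to0$. For $k\sim c\ln N$ and any fixed $\delta$, the best $k$-mer classifiers therefore have the following limiting accuracies.

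| Range | Clean | Adversarial |
|---|---|---|
| $1/\ln2<c<\kappa$ | 100% | 50% |
| $c>\kappa$ | 100% | 100% |

## 4 Previous Work and Discussion

**Attacks on DNA Models.** Following Kuleshov et al. (2021), Yoo et al. (2024) and Ho and Meka (2026) studied attacks and defenses for DNA language models empirically. General impossibility results based on concentration of measure (Mahloujifar et al., 2019) allow arbitrary substitutions. They do not extend to synonymous ones, against which translating first is a perfect defense. To our knowledge, Proposition 3 is the first impossibility result for synonymous attacks that covers all $k$-mer classifiers.

**Sequence Assembly.** Ukkonen (1992) introduced the exchanges that we use. The threshold $2\log_4N$ for unique reconstruction is due to Dyer et al. (1994) and Arratia et al. (1996). Çelikkanat et al. (2024) use identifiability to explain the success of $k$-mer representations. Shomorony et al. (2015) and Ganguly et al. (2016) study adversaries who corrupt reads. Our adversary edits the sequence itself, and our converse concerns every bit of information rather than reconstruction alone.

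**Overlapping Genes.** Smith and Waterman (1980) and Lèbre and Gascuel (2017) quantify the constraints that the genetic code places on overlapping frames. Proposition 1 is a transfer-matrix computation in this tradition.

**Correlated Product Spaces.** Lower bounds on the probability of hitting two sets follow from reverse hypercontractivity (Mossel et al., 2013) or from invariance principles (Mossel, 2010). These results do not apply directly, since our coupling lacks full support and its alphabet grows with $N$. We borrow a product-of-powers potential from martingale proofs of hypercontractivity (Neveu, 1976), and we expose coordinates in random order, as do Eldan et al. (2023).

**Limitations.** Our results are asymptotic and give no useful numerical bound at the length of a typical exon. They extend immediately to input laws of bounded density with respect to the uniform law. They do not cover sources with codon bias or without internal stop codons.

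## 5 Conclusion

For random DNA, $k$-mer counts support robust classification of every protein property above $\kappa\ln N$, and of nothing beyond the ends below it. The failure lies in the representation, so more data or adversarial training cannot remove it. A defense needs longer $k$-mers or additional information, such as the reading frame.

## Appendix A: Theoretical Analysis

### A.1 Preliminaries

For $\varphi\ge0$, write $\operatorname{Ent}\varphi=\mathbb E[\varphi\ln\varphi]-\mathbb E\varphi\ln\mathbb E\varphi$. We say that a pair $(U,V)$ is *$\theta$-contracting* if

$$\operatorname{Var}\mathbb E[\varphi(U)\mid V]\le\theta\operatorname{Var}\varphi(U),\qquad \operatorname{Ent}\mathbb E[\varphi(U)\mid V]\le\theta\operatorname{Ent}\varphi(U)$$

for all real $\varphi$ and all nonnegative $\varphi$, respectively.

**Fact** (Witsenhausen, 1975; Ahlswede and Gács, 1976). *Suppose that $(U,V)$ takes finitely many values and that the bipartite graph of its possible pairs of values is connected. Then it is $\theta$-contracting for some $\theta<1$.*

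We also use the Efron–Stein decomposition $\varphi=\sum_T\varphi_T$ of a function of independent coordinates. Its terms are orthogonal, and $\varphi_T$ depends only on the coordinates in $T$ and has mean zero in each of them.

### A.2 Overlapping Peptides

We use the standard abbreviations $\mathtt N=\Sigma$, $\mathtt Y=\{\mathtt C,\mathtt T\}$, $\mathtt R=\{\mathtt A,\mathtt G\}$ and $\mathtt H=\{\mathtt A,\mathtt C,\mathtt T\}$.

*Proof of Proposition 1.* Let $U_i$ be the set of possible last letters of a word witnessing the overlap of $P_1\cdots P_i$ and $Q_1\cdots Q_i$, with $U_0=\mathtt N$. Let $E$ be the set of two-letter endings of those codons of $P_i$ that begin in $U_{i-1}$. Then $U_i$ is the set of third letters of those codons of $Q_i$ that begin in $E$. Thus $(U_i)$ is a Markov chain, absorbed at $\emptyset$, whose other states are $\mathtt N,\mathtt Y,\mathtt R,\mathtt H,\{\mathtt G\},\{\mathtt A\}$.

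Given $E$, the probabilities of these six states, multiplied by 64, are as follows.

| $E$ | Weights | $E$ | Weights |
|---|---|---|---|
| TY | (6,2,6,0,0,0) | AY | (4,0,0,3,1,0) |
| TR | (0,4,3,0,1,0) | AR | (0,8,8,0,0,0) |
| TH | (6,4,9,0,0,0) | GY | (8,0,0,0,0,0) |
| TG | (0,2,0,0,1,3) | GA | (0,2,2,0,0,0) |
| CN | (16,2,2,0,0,0) | GG | (4,0,0,0,0,0) |

The other nonempty sets that occur are TN = TY ∪ TR, GR = GA ∪ GG, GN = GY ∪ GR, AR ∪ GA (stop) and CN ∪ GY (Ser). Their weights add, because no amino acid has codons beginning in both parts.

Summing over $P_i$ with weights $64\pi(P_i)$ gives the transition matrix $\mathbf A/4096$ on the six states. For instance, the row of $\{\mathtt G\}$ is 4·TN + 4·CN + 2·AY + 2·AR + 4·GN. The matrix is irreducible, so it has a positive Perron vector and $q_m=\mathbb P[U_m\ne\emptyset]=\Theta(\rho^m)$. Finally,

$$\mathbf A\,(1000,534,508,753,247,261)^\top=(868360,463670,441194,653912,214448,226746)^\top.$$

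All six coordinate ratios lie in $(868,869)$, and hence so does $\lambda$. ∎

Let $\alpha(P)$ and $\beta(Q)$ be the conditional probabilities of overlap given $P$ and given $Q$. Let $K$ be the operator on $L^2(\pi)$ whose kernel is the indicator of overlap for $m=1$.

**Lemma 1.** *Both $\mathbb E\alpha^2$ and $\mathbb E\beta^2$ are $O(\rho^{3m/2})$, and $\|K\|\le\sqrt\rho$.*

*Proof.* First let $m=1$. The table gives $\alpha\le28/64<\sqrt\rho$. Reading from the genetic code, $64\beta$ equals 33 for Leu, 27 for Arg and 24 for Ser, and it is at most 18 otherwise. These three amino acids have six codons each. Also, $64^2\,\mathbb E\beta=1119$, the first row sum of $\mathbf A$. Hence

$$64^3\,\mathbb E\beta^2\le18\cdot1119+6(33\cdot15+27\cdot9+24\cdot6)=25434<868^{3/2},$$

$$\|K\|^2\le\max KK^*1=\max K\beta\le\frac{28\cdot18+6(15+9+6)}{4096}<\rho.$$

For general $m$, overlap of $(P,Q)$ implies overlap of each $(P_i,Q_i)$. Therefore $\mathbb E\beta^2\le\rho^{3m/2}$ and $\mathbb E\alpha^2\le\rho^{m/2}q_m$. ∎

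### A.3 Robustness of Long k-mers

*Proof of Proposition 2.* It suffices to show that with probability $1-o(1)$, no synonym of $x$ has a repeated $(k-1)$-mer. By monotonicity, we may take $k=\lceil(\kappa+\varepsilon)\ln N\rceil$. Put $m=\lfloor k/3\rfloor-3$, so that $\rho^{m/2}=O(N^{-1-\varepsilon/\kappa})$.

Suppose that a synonym has a repeat at distance $d$. Then $\tau(x)$ contains two peptides of length $m$, whose starting points differ by some $D\ge1$, with the following property. They are equal if $3\mid d$ or $d=1$ (the latter case gives a constant run), and otherwise they overlap in one of the two orders.

Fix the two positions. Equality has probability at most $(6/64)^m\le\rho^m$, as we see by revealing amino acids from left to right. If $D\ge m$, overlap has probability $q_m$. If $D<m$, overlap imposes $m$ constraints between amino acids at distance $D$. These constraints form vertex-disjoint paths, so their joint probability is at most $\|K\|^m\le\rho^{m/2}$. A union bound gives

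$$O(n^2\rho^m+nm\rho^{m/2})=o(1).$$

The robust classifier reconstructs its input, translates it, and evaluates the label. ∎

### A.4 Exchanging Segments Across Frames

From now on, $k\le(\kappa-\varepsilon)\ln N$ with $\varepsilon<\kappa$. Put $m=\lceil(\kappa-\varepsilon)(\ln N)/3\rceil$. A *cell* consists of $3m+3>k$ consecutive letters. A *zone* consists of $H$ consecutive cells, where $H=\Theta(N/\ln N)$ is odd.

A *staggered pair* consists of two disjoint intervals of equal length. Each is made of a zone, an *interior* whose length is divisible by 3, and another zone. The first interval starts at the first letter of a codon, and the second starts at the third letter of a codon.

**Lemma 2.** *Given a bounded number of disjoint staggered pairs, there is a symmetric Markov kernel $z\mapsto\bar z$ on $\Sigma^N$ with the following properties. It acts independently on each pair, swaps the two interiors, and fixes all letters outside the pairs. For uniform $z$, with probability $1-o(1)$, we can make $O(\ln N)$ synonymous substitutions in each of $z$ and $\bar z$ so that their spectra become equal.*

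*Proof.* Call the contents $u,u'$ of cells in the first and second intervals *compatible* if they can be made equal by synonymous substitutions in letters $1,\dots,3m$ of $u$ and letters $2,\dots,3m+1$ of $u'$. Compatibility implies that the corresponding peptides overlap. Conversely, overlap and four equations on the remaining letters imply compatibility. Thus uniform cells are compatible with probability $q\in[4^{-4}q_m,q_m]$.

Let $\chi$ be the compatibility indicator, viewed as an operator under the uniform measure. Its Hilbert–Schmidt norm is $\sqrt q$. By Lemma 1, $\|\chi1\|_2^2$ and $\|\chi^*1\|_2^2$ are at most $Cq^{3/2}$ for a constant $C\ge1$.

*Planting.* Fix an odd $L>\kappa/\varepsilon$. A set of $L$ marked cells in a zone leaves $L+1$ gaps, possibly empty, which we number $0,\dots,L$. Call the set *balanced* if the odd gaps and the even gaps have the same total length. There are $\Theta(H^{L-1})$ balanced sets, and balance is one linear equation with coefficients $\pm1$ in the ordered marked positions. A uniform balanced set therefore contains $i$ given cells with probability $O(H^{-\min(i,L-1)})$.

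Take one zone from each interval of a pair, and choose independent uniform balanced sets $I,I'$ in them. For each $r\le L$, fill the two $r$-th marked cells with an independent uniform compatible pair. Fill all other cells uniformly. Let $\Lambda$ be the density of the resulting contents with respect to the uniform law.

To bound $\mathbb E\Lambda^2$, take two independent markings $(I,I')$ and $(J,J')$. Their matchings form a union of paths and even cycles, where a doubled edge counts as a cycle. The probability that uniform cells are compatible along all $t$ edges of a component is:

- $q$ for a single edge;
- at most $Cq^{3/2}\|\chi\|^{t-2}\le Cq^{(t+1)/2}$ for a path with $t\ge2$;
- $\operatorname{tr}\big((\chi\chi^*)^{t/2}\big)\le q^{t/2}$ for a cycle.

After dividing by $q^t$, each vertex shared by the two markings costs a factor of at most $\zeta=Cq^{-1/2}=O(N^{1-\varepsilon/\kappa})$. Consequently,

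$$\mathbb E\Lambda^2\le\big(\mathbb E\,\zeta^{|I\cap J|}\big)^2\le\Big(1+O\Big(\sum_{i=1}^{L-1}(\zeta/H)^i+H(\zeta/H)^L\Big)\Big)^2=1+o(1).$$

The planted law is thus within $o(1)$ of uniform in total variation.

*Exchanging.* Plant independently in the two left zones and in the two right zones. Exchange the corresponding odd gaps of the left zones, the interiors, and the corresponding even gaps of the right zones. Each marked cell stays in its zone. By balance, zone lengths are preserved and the new markings are balanced. This operation is therefore an involution that preserves the planted law of markings and contents.

Now recode each compatible pair into a common word, using the same word before and after the operation. The two intervals then contain $w_1G_1w_2\cdots w_{2L}$ and $w_1G'_1w_2\cdots w_{2L}$, where $G_L$ and $G'_L$ include the interiors. The operation exchanges $G_r$ and $G'_r$ for odd $r$. This preserves the spectrum, since $w_rG_rw_{r+1}$ and $w_rG'_rw_{r+1}$ share their first and last $k-1$ letters.

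Finally, pass the zone contents before and after the operation independently through a maximal coupling of the planted and uniform laws. This changes them with probability $o(1)$. The result is an exchangeable pair with uniform marginals, which defines the required kernel. ∎

### A.5 The Coupling

**Layout.** Let $R$ be a large constant integer, and put $\ell_j=R^{R+1-j}\lfloor n/R^{R+1}\rfloor$. Choose $j$ uniformly from $\{1,\dots,R\}$, and choose a *grid* of period $\ell_j$ codons with a uniform offset.

The *slots* are the grid intervals contained in the sequence, omitting the last one if their number is odd. Their number $M$ is at least $R-2$ and stays bounded as $N\to\infty$. The remaining codons form the two *ends*. Each end has at most $2N/R$ letters, and together they meet at most three grid intervals.

The first and last $\ell_{j+1}=\ell_j/R$ codons of a slot are its *flanks*, and the rest is its *core*. We split the slots into a uniformly random ordered list of unordered pairs. The grid and this list form the *layout*.

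**Signs.** Fix a codon-aligned zone in each flank, at least three codons from the boundaries of the flank and at the same relative positions in all slots. For each pair, a fair coin gives one slot the sign $+$ and the other the sign $-$. We write $\sigma$ for all the signs.

In the $+$ slot, take the interval that spans the two zones. In the $-$ slot, take the corresponding interval moved one letter to the left. These two intervals form a staggered pair.

**Sequences.** *Noise* replaces each codon of each slot, independently with probability $\delta/2$, by a uniformly chosen synonym. Starting from uniform $x$, we apply noise, then the kernel of Lemma 2, and then noise again. We call the result $\bar x$.

Given the layout and signs, $(x,\bar x)$ is exchangeable with uniform marginals. The two sequences have the same ends, and different pairs of slots are independent. By Lemma 2 and the law of large numbers,

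$$\mathbb P\big[\text{some elements of }B_\delta(x)\text{ and }B_\delta(\bar x)\text{ have the same spectrum}\big]=1-o(1).\tag{1}$$

### A.6 The Coupling Loses Information

We first need a combinatorial property of the genetic code.

**Lemma 3.** *In a word of seven letters, allow synonymous substitutions of the triples starting at positions 1, 2, 4 and 5. Then the last letter can be changed arbitrarily, with the other six restored.*

*Proof.* First consider a four-letter word $abce$ with $abc\ne\mathtt{ATG}$, and allow substitutions of both its triples. We claim that $e$ can be changed with $abc$ restored.

If $abc$ is $\mathtt{TGG}$ or has a synonym ending in $\mathtt C$, we can arrange that $bc\in\{\mathtt{TC},\mathtt{CC},\mathtt{AC},\mathtt{GC},\mathtt{GG}\}$. Then $\tau(bce)$ does not depend on $e$, so we change $e$ and restore $abc$. Otherwise, $abc$ codes for Gln, Lys, Glu or stop, and it has a synonym $a\mathtt{AG}$. The four choices of $e$ are then connected by

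$$a\mathtt{AGY}\leftrightarrow a\mathtt{TCA}\leftrightarrow a\mathtt{TTA}\leftrightarrow a\mathtt{CTA}\leftrightarrow a\mathtt{CGA}\leftrightarrow a\mathtt{AGR}.$$

The claim proves the lemma unless positions 4–6 are $\mathtt{ATG}$. In that case, if positions 1–3 are not $\mathtt{ATG}$, we use the claim three times: to change letter 4 to $\mathtt C$, to change letter 7, and to restore letter 4. If both triples are $\mathtt{ATG}$, we first replace $\mathtt{TGA}$ at positions 2–4 by $\mathtt{TAA}$, and we undo this at the end. ∎

For a set $T$ of codon positions, let $c(T)$ be the number of pairs of slots in which $T$ meets a core.

**Lemma 4.** *There is $\theta<1$, depending only on $\delta$, such that the following hold for every layout.*

*(i) Every function $\varphi=\sum_T\varphi_T$ of the codons satisfies*

$$\mathbb E\big(\mathbb E[\varphi(x)\mid\bar x,\sigma]\big)^2\le\sum_T\theta^{c(T)}\|\varphi_T\|_2^2.$$

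*(ii) Let $U$ and $V$ be the contents of the two cores of one pair in $x$ and in $\bar x$, respectively. Then $(U,V)$ and $(V,U)$ are $\theta$-contracting.*

*Proof.* Let $\Phi(t)$ be $t^2$ or $t\ln t$. In the latter case, all functions are nonnegative.

*One codon.* We define two partitions of $\Sigma^3$. The $+$ classes are generated by changes of the first letter. The $-$ classes are generated by changes of the third letter, by $\mathtt T\leftrightarrow\mathtt C$ in the second letter, and by synonymous substitutions. Let $\Pi_\pm$ average over these classes.

Together, the two partitions connect all codons, since $\mathtt{TCT}\leftrightarrow\mathtt{AGT}$ and $\mathtt{TGA}\leftrightarrow\mathtt{TAA}$ link the remaining second letters. Apply the Fact to a uniform codon, observed through a random sign and its class for that sign. We obtain $\theta_0<1$ with

$$\tfrac12\operatorname{Ent}\Pi_+\varphi+\tfrac12\operatorname{Ent}\Pi_-\varphi\le\theta_0\operatorname{Ent}\varphi,\tag{2}$$

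and the same inequality holds for variances.

*One block.* A *block* is three consecutive codons of $x$ in an interior. After the exchange, the new codons contained in its nine letters start at positions 2 and 5 if it comes from a $+$ slot, and at positions 3 and 6 otherwise. Consider the channel that applies noise to the three old codons and then to the two new ones. Let $W_\pm\varphi$ be the conditional expectation of a function $\varphi$ of the input, given the output.

Call two words connected if they are related by a sequence of synonymous substitutions of these five triples. The channel preserves the uniform law on each connected component. It can leave a word unchanged or make any single substitution, so the Fact applies on each component.

Changing the last codon within its $\pm$ class keeps a word in its component. For $+$, this is Lemma 3 on positions 1–7. For $-$, we use Lemma 3 on positions 3–9, and we note that $\mathtt T\leftrightarrow\mathtt C$ at position 8 is always synonymous for the triple 6–8. The Fact and Jensen's inequality now give $\gamma=\gamma(\delta)\in(0,1)$ with

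$$\mathbb E\Phi(W_\pm\varphi)\le(1-\gamma)\,\mathbb E\Phi(\varphi)+\gamma\,\mathbb E\Phi(\Pi_\pm\varphi),\tag{3}$$

where $\Pi_\pm$ acts on the last codon.

*Many blocks.* In each slot, independently choose a uniform residue modulo 3. Use the disjoint blocks whose last codons are the core codons with that residue. Given $\sigma$, we can generate $\bar x$ by first running these block channels and then performing the remaining noise and the exchange. By Jensen's inequality, these later operations can only decrease the mean of $\Phi$ of the conditional expectation.

Operators on different blocks commute, so we may apply (3) to one block at a time with the other coordinates fixed. This gives

$$\mathbb E\Phi\big(\mathbb E[\varphi(x)\mid\bar x,\sigma]\big)\le\mathbb E\Phi(\Pi_D\varphi).\tag{4}$$

Here $D$ contains the last codon of each block independently with probability $\gamma$, and $\Pi_D$ applies $\Pi_\pm$ to each codon of $D$ according to the sign of its slot. Each core codon lies in $D$ with probability $\gamma/3$, independently of $\sigma$. Put $\theta=1-\gamma(1-\theta_0)/3$.

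For (i), note that $\Pi_D$ is an orthogonal projection that preserves each Efron–Stein subspace. Let $T'\subseteq T$ contain one core codon from each of the $c(T)$ pairs. Then

$$\|\Pi_D\varphi_T\|_2^2\le\langle\varphi_T,\Pi_{D\cap T'}\varphi_T\rangle.$$

By independence across pairs, the mean of $\Pi_{D\cap T'}$ is the tensor product over $T'$ of $(1-\frac\gamma3)\mathrm{Id}+\frac\gamma6(\Pi_++\Pi_-)$. Each factor has norm at most $\theta$ on mean-zero functions, which proves (i).

The variance part of (ii) follows from (i). For the entropy part, order the core codons of the pair, and let $\varphi_i$ be the conditional expectation of $\varphi(U)$ given the first $i$ of them. The chain rule states that $\operatorname{Ent}\varphi=\sum_i\mathbb E\operatorname{Ent}_i\varphi_i$, where $\operatorname{Ent}_i$ is taken over codon $i$. The same rule and the convexity of $\operatorname{Ent}_i$ give

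$$\operatorname{Ent}\Pi_D\varphi=\sum_i\mathbb E\operatorname{Ent}_i\big(\Pi_{D\cap[1,i]}\varphi_i\big)\le\sum_i\mathbb E\operatorname{Ent}_i\big(\Pi_{D\cap\{i\}}\varphi_i\big).$$

By (2), the average of the right side over $(D,\sigma)$ is at most $\theta\operatorname{Ent}\varphi$. Together with (4), this shows that $(U,V)$ is $\theta$-contracting. Exchangeability gives the same for $(V,U)$. ∎

### A.7 The Coupling Hits Large Sets

Fix $\xi\in(0,1)$. We expose the pairs in their listed order for as long as at least $\xi M$ slots remain. The remaining slots are *late*, so each slot is late with probability at most $\xi$. For a function $F$ on $\Sigma^N$, let $\widehat F$ be its average over all flanks and all late cores. We first show that this averaging is harmless.

**Lemma 5.** *For all $F,G:\Sigma^N\to[0,1]$ and all integers $d\ge2$,*

$$\big|\mathbb EF(x)G(\bar x)-\mathbb E\widehat F(x)\widehat G(\bar x)\big|\le2\sqrt\Delta,\qquad\Delta=\theta^{d/2-1}+2d\xi+4d/R,$$

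*where the expectations include the layout.*

*Proof.* Call $T$ *hidden* if it meets a flank or a late core, so that $F-\widehat F=\sum_{T\text{ hidden}}F_T$. We claim that $\mathbb E[\theta^{c(T)}\mathbf 1\{T\text{ hidden}\}]\le\Delta$ for every fixed $T$.

Let $\nu_j$ be the least number of intervals of $\ell_j$ codons that cover $T$. It is nondecreasing in $j$. There are three cases.

- Suppose that $\nu_{j+1}\le d$. Each covering interval meets a flank with probability at most $3/R$, and $T$ meets at most $2d$ slots. So $T$ is hidden with probability at most $3d/R+2d\xi$.
- Suppose that $\nu_j>d$. A greedy choice gives $d+1$ points of $T$ at mutual distances at least $\ell_j$. They lie in distinct grid intervals, and at most three lie in the ends. Except with probability $2(d+1)/R\le3d/R$, none lies in a flank, and then $c(T)\ge d/2-1$.
- The remaining case, $\nu_j\le d<\nu_{j+1}$, occurs for at most one $j$. It has probability at most $1/R$.

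This proves the claim. Lemma 4(i) and the Cauchy–Schwarz inequality give $|\mathbb E(F-\widehat F)(x)G(\bar x)|\le\sqrt\Delta$. By exchangeability, $|\mathbb E\widehat F(x)(G-\widehat G)(\bar x)|\le\sqrt\Delta$ as well. ∎

The next lemma controls a single exposure step. Its bound does not depend on the number of values that $U$ and $V$ take.

**Lemma 6.** *For each $\theta<1$, there is an integer $p$ with the following property. Let $(U,V)$ and $(V,U)$ be $\theta$-contracting. Let $X=X(U)$ and $Y=Y(V)$ have mean zero and values in $[-1,B]$, and put $v=\mathbb EX^2+\mathbb EY^2$. Then*

$$\mathbb E(1+X)^p(1+Y)^p\ge1-o(v)\quad\text{as }v\to0,$$

*uniformly for fixed $\theta$ and $B$.*

*Proof.* Choose $p\ge4$ with $\sqrt\theta\,p/(p-1)\le1$ and $(1+p^{-1/2})\theta\le1$. Put $u(s)=(1+s)^p-1$ and $\Psi(s)=u(s)-ps$. Then

$$\mathbb E(1+X)^p(1+Y)^p-1=\mathbb E\Psi(X)+\mathbb E\Psi(Y)+\mathbb Eu(X)u(Y).\tag{5}$$

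On $[-1,B]$, we have $u(s)=O(|s|)$ and $0\le\Psi(s)=O(s^2)$.

Let $t=\lfloor\ln\ln(1/v)\rfloor$. By the pigeonhole principle, there is $b\in\{t^{-1},\dots,t^{-t}\}$ such that the values of $|X|$ and $|Y|$ in $(b/t,b]$ contribute at most $v/t$ to $v$. Note that $b\to0$ and $b=v^{o(1)}$. Call a value *large* if its modulus exceeds $b$, and *small* otherwise. We split the last term of (5) into three parts.

*One small and one large.* Since $\mathbb E[|Y|;Y\text{ large}]\le v/b$, and likewise for $X$, this part is

$$O\big((b/t)(v/b)+\sqrt{v/t}\,\sqrt v\big)=o(v).$$

*Both small.* The variables $u(X)\mathbf 1\{X\text{ small}\}$ and $u(Y)\mathbf 1\{Y\text{ small}\}$ have means $O(v/b)$, so the product of their means is $o(v)$. Their correlation is at least $-\sqrt\theta$. Moreover, $u(s)^2\le(\frac{2p}{p-1}+o(1))\Psi(s)$ for small $s$. By the choice of $p$, this part is at least

$$-\mathbb E[\Psi(X);X\text{ small}]-\mathbb E[\Psi(Y);Y\text{ small}]-o(v).$$

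*Both large.* The identity $\Psi(s)=s^2\sum_{i=0}^{p-2}(p-1-i)(1+s)^i$ gives $\Psi(s)\ge(p-1)s^2$ for $s\ge-1$, and $\Psi(s)\ge\binom p2s^2$ for $s\ge0$. Using Bernoulli's inequality, and then AM–GM when $ss'<0$, we get

$$\Psi(s)+\Psi(s')+u(s)u(s')\ge pss'\ge-p^{-1/2}\big(\Psi(s)+\Psi(s')\big).\tag{6}$$

Put $\varphi=\Psi(X)\mathbf 1\{X\text{ large}\}$ and $\mu=\mathbb E\varphi=O(v)$. We claim that

$$\mathbb E[\varphi;Y\text{ large}]\le\theta\mu+o(v).\tag{7}$$

This is immediate if $\mu\le v/t$. Otherwise, since $\varphi$ is bounded, $\operatorname{Ent}\varphi\le(1+o(1))\mu\ln(1/v)$. We apply the variational inequality $\mathbb E[\psi g]\le\operatorname{Ent}\psi+\mathbb E\psi\,\ln\mathbb Ee^g$ to

$$\psi=\mathbb E[\varphi\mid V],\qquad g=\ln(b^2/v)\,\mathbf 1\{Y\text{ large}\}.$$

Chebyshev's inequality gives $\mathbb Ee^g\le2$, so

$$\ln(b^2/v)\,\mathbb E[\varphi;Y\text{ large}]\le(\theta+o(1))\mu\ln(1/v)+\mu\ln2.$$

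This proves (7), and the same bound holds with $X$ and $Y$ exchanged. By (6), (7) and the choice of $p$, this part is at least

$$-\mathbb E[\Psi(X);X\text{ large}]-\mathbb E[\Psi(Y);Y\text{ large}]-o(v).$$

Substituting the three bounds into (5) completes the proof. ∎

We fix $\theta$ from Lemma 4 and $p$ from Lemma 6.

**Lemma 7.** *Fix $a,\xi\in(0,1)$, and let $R$ be sufficiently large in terms of $a,\xi,\delta$. Let $F,G:\Sigma^N\to[a,1]$, and let $F_0,G_0$ be their conditional expectations given the grid and the ends. Then*

$$\mathbb E\widehat F(x)\widehat G(\bar x)\ge\tfrac12\,\mathbb E(F_0G_0)^p.$$

*Proof.* Condition on the grid and the ends. Let $F_t$ be the conditional expectation of $F(x)$ given the cores of the first $t$ pairs in $x$. Define $G_t$ from $\bar x$ in the same way.

Condition also on these $t$ pairs and their cores in both sequences, and suppose that $r\ge\xi M$ slots remain. The next pair $\{s,s'\}$ is uniform among the remaining slots. Given this pair, the variables

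$$X=F_{t+1}/F_t-1,\qquad Y=G_{t+1}/G_t-1$$

satisfy the hypotheses of Lemma 6 with $B=1/a$, by Lemma 4(ii).

Average $F/F_t$ over the flanks, and take its Efron–Stein decomposition with the remaining cores as coordinates. This gives

$$X=X_s+X_{s'}+X_{ss'},\qquad\sum_s\|X_s\|_2^2+\sum_{\{s,s'\}}\|X_{ss'}\|_2^2\le a^{-2}.$$

The same holds for $Y$. Hence the average of $v=\mathbb EX^2+\mathbb EY^2$ over the choice of the pair is $O(1/r)$.

Given the signs, core $s$ of $x$ and core $s'$ of $\bar x$ are jointly independent of core $s'$ of $x$ and core $s$ of $\bar x$. Therefore

$$\mathbb EXY=\mathbb EX_sY_{s'}+\mathbb EX_{s'}Y_s+\mathbb EX_{ss'}Y_{ss'}.$$

By Cauchy–Schwarz, the average of $(\mathbb EXY)^2$ over the pair is $O(1/r^2)$.

We now bound the average shortfall of $\mathbb E(1+X)^p(1+Y)^p$ below 1. Pairs with $v\le r^{-1/2}$ contribute $o(1/r)$, by Lemma 6. The other pairs form a fraction $O(r^{-1/2})$ of the total. For them, Bernoulli's inequality bounds the shortfall by $p|\mathbb EXY|$, so by Cauchy–Schwarz they contribute $O(r^{-5/4})$. Thus

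$$\mathbb E\big[(F_{t+1}G_{t+1})^p\mid\text{past}\big]\ge\big(1-o(1/r)\big)(F_tG_t)^p$$

as $r\to\infty$, uniformly in $N$, $F$ and $G$.

There are at most $M/2$ steps, each with $r\ge\xi M$, so the product of these factors exceeds $1/2$ for large $R$. The final values of $F_t$ and $G_t$ are $\widehat F(x)$ and $\widehat G(\bar x)$. Their product is at most 1, and so it is at least its own $p$-th power. ∎

### A.8 Vulnerability of Short k-mers

*Proof of Proposition 3.* Let $\mathcal R_i$ be the set of inputs at which $f$ is $\delta$-robust with value $i$. Put

$$F=a+(1-a)\mathbf 1_{\mathcal R_0},\qquad G=a+(1-a)\mathbf 1_{\mathcal R_1}.$$

Since $f$ depends only on the spectrum, (1) gives $\mathbb P[x\in\mathcal R_0,\ \bar x\in\mathcal R_1]=o(1)$, uniformly in $f$ and $k$. Hence $\mathbb EF(x)G(\bar x)\le a+o(1)$. Jensen's inequality and Lemmas 7 and 5 yield

$$\big(\mathbb E\min(F_0,G_0)\big)^{2p}\le\mathbb E(F_0G_0)^p\le2a+4\sqrt\Delta+o(1).$$

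The constants $\theta$ and $p$ depend only on $\delta$. We choose $a$ small and $d$ large, then $\xi$ small, and then $R\ge2/\eta$ large, so that Lemma 7 applies and $2a+4\sqrt\Delta<\eta^{2p}$. For large $N$, some fixed grid then satisfies $\mathbb E\min(F_0,G_0)\le\eta$.

For this grid, let $h=0$ when $F_0\ge G_0$, and let $h=1$ otherwise. The classifier $h$ reads only the ends, each of which has at most $\eta N$ letters. Since $F_0\ge\mathbb P[\mathcal R_0\mid\text{ends}]$ and $G_0\ge\mathbb P[\mathcal R_1\mid\text{ends}]$, we conclude that

$$\mathbb P\big[x\in\mathcal R_{1-h(x)}\big]\le\mathbb E\min(F_0,G_0)\le\eta.$$

Finally, whenever $f=y$ throughout $B_\delta(x)$, either $h(x)=y$ or $x\in\mathcal R_{1-h(x)}$. This gives the bound on robust accuracy. ∎
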